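# Distribution Compression for Every Integral Probability Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Compress++ converts a halving algorithm with runtime $n^\tau$, $\tau\ge2$, into an algorithm that thins $n$ points to $\sqrt n$ points in $\widetilde O(n^{\tau/2})$ time. Its worst-case error guarantee is specific to kernel maximum mean discrepancy. For a general integral probability metric, the best known conversion is merge-reduce, which is slower by a factor of $n^{1/2}$. We determine the correct factor to be $n^{1/4}$, up to logarithms, for halving algorithms whose variance is within a constant of random halving. A new cancellation theorem, valid for every function class, gives runtime $\widetilde O(n+n^{\tau/2+1/4})$ with at most a factor of $4$ in error. No adaptive randomized meta-procedure can improve the exponent $\tau/2+1/4$. For arbitrary halving algorithms, we introduce AnchorCompress, which keeps the factor of $4$ and comes within $n^{1/(8\tau+4)}$ of this lower bound. In particular, every quadratic-time halving algorithm yields $\widetilde O(n^{1.3})$-time compression in its own metric, and $\widetilde\Omega(n^{1.25})$ time is necessary.

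## 1 Introduction

When each function evaluation is expensive, one would like to replace a large sample by a small coreset with nearly the same averages. Which averages matter depends on the task. A class $\mathcal F$ of test functions defines the *integral probability metric* (IPM)

$$\|\mathbb P-\mathbb Q\|_{\mathcal F}\triangleq\sup_{f\in\mathcal F}|\mathbb Pf-\mathbb Qf| .$$

Examples include kernel maximum mean discrepancy (MMD), the Wasserstein-1 distance and its sliced variants, and the $L^1$ distance between smoothed densities. Good coresets are usually built by repeated halving, and good halving algorithms are usually slow.

Shetty, Dwivedi, and Mackey (2022) removed this bottleneck for MMD. Their Compress++ procedure halves many small blocks separately and randomizes the sign of each block's error. In a Hilbert space, $k$ such errors add up to only $\sqrt k$ times a single error. In other norms, such as $L^1$, they can add up to $k$ times a single error. The only known guarantee that covers all IPMs comes from merge-reduce, which uses no cancellation. We ask how far a halving algorithm can be accelerated when nothing is known about its metric.

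**Problem setup** We are given $n$ points with empirical distribution $\mathbb P_{\rm in}$ and an algorithm Halve that halves $\ell$ points in time $\ell^\tau$ with error $D/\ell$ in an unknown IPM. We seek $\sqrt n$ of the input points with error $O(D/\sqrt n)$, the error guaranteed for a single halving step with that output size.

**Our contributions** We show that halving errors cancel in every IPM (Thm. 1), because the existence of an accurate halving algorithm already constrains the geometry of $\mathcal F$. This yields two meta-procedures, and we prove a lower bound that matches the first.

| Metric | Halving algorithm | Runtime exponent | $\tau=2$ | Source |
|---|---|---|---|---|
| MMD | any | $\frac\tau2$ | $n$ | Compress++ |
| any IPM | any | $\frac\tau2+\frac12$ | $n^{1.5}$ | merge-reduce |
| any IPM | any | $\frac\tau2+\frac14+\frac1{8\tau+4}$ | $n^{1.3}$ | Thm. 3 |
| any IPM | variance-bounded | $\frac\tau2+\frac14$ | $n^{1.25}$ | Thm. 2 |
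| worst-case IPM | variance-bounded | at least $\frac\tau2+\frac14$ | $n^{1.25}$ | Thm. 4 |

The table assumes $\tau\ge2$ and omits logarithms. Like Compress++, Thm. 3 needs Halve to be accurate only on inputs of size $\widetilde O(\sqrt n)$. Thm. 2 needs accuracy up to size $\widetilde O(n^{3/4})$, and Thm. 4 holds even with accuracy at all sizes. Shetty et al. asked for lower bounds relating runtime to error in distribution compression. Thm. 4 gives one for black-box meta-procedures.

The closest algorithms are Compress++ and merge-reduce (Matoušek, 1995; Chazelle and Matoušek, 1996; Phillips, 2008). Random cancellation between blocks also appears in Agarwal et al. (2013) and Karnin and Liberty (2019), who control one test function at a time and then take a union bound. Recent refinements of Compress (Carrell et al., 2025; Gong et al., 2026) work with kernels.

The closest structural result is due to Dadush et al. (2018). They combine the volume bound of Lovász et al. (1986) and Banaszczyk (1993) with Pisier's inequality to show that low hereditary discrepancy, in any norm, implies a factorization through Hilbert space. Our Lems. 1 and 2 are a variant of that result which uses only small subsets. Our algorithms never compute a factorization or evaluate the metric.

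**Notation** Throughout, $n$ is a sufficiently large power of $4$ and $\tau\ge1$ is fixed. We set $m\triangleq2^{\mathfrak g}\sqrt n\le n/2$ for an integer oversampling parameter $\mathfrak g\ge0$. We identify vectors indexed by points with signed measures and write $\|y\|_{\mathcal F}\triangleq\sup_{f\in\mathcal F}|\sum_xy_xf(x)|$. The letter $g$ denotes a standard Gaussian vector. We write $a\precsim b$ for $a=O(b)$, with constants depending at most on $\tau$.

## 2 Halving Algorithms and Meta-procedures

**Definition 1 (Accurate halving algorithm).** A *halving algorithm* maps a sequence of an even number $\ell$ of input points, with distinct indices, to signs $s\in\{\pm1\}^\ell$ that sum to zero. It may be randomized, with fresh randomness and no memory of earlier calls. For $D>0$ and $h\ge2$, it is *$(D,h)$-accurate* for $\mathcal F$ if $\mathbb E\|s\|_{\mathcal F}^2\le D^2$ for every such sequence with $\ell\le h$.

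The points of either sign form a coreset with error $\|s\|_{\mathcal F}/\ell$.

**Definition 2 (Variance-bounded halving algorithm).** For $\nu\ge1$, a halving algorithm is *$\nu$-variance-bounded* if $\mathbb E[ss^\top]\preceq\nu^2I$ on every input.

Equivalently, the mean squared error of each fixed function is at most $\nu^2$ times its value under independent signs.

**Example 1 (Matchings and random walks).** An algorithm that pairs up its input and splits each pair with a fair coin has $\nu^2=2$, however the pairs are chosen. The Gram–Schmidt walk has $\nu=O(1)$ once a private coordinate is appended to each vector, as in Harshaw et al. (2024). ∎

**Definition 3 (Meta-procedure).** A *meta-procedure* selects a coreset using adaptive calls to Halve and no other access to $\mathcal F$. Its *runtime* is $\sum_t\ell_t^\tau$, where $\ell_t$ is the size of call $t$.

This is the accounting used for Compress++. We bound the remaining arithmetic separately.

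## 3 Cancellation in an Arbitrary IPM

Our first result, proved in App. B, bounds a random combination of halving errors. It assumes nothing about the size or geometry of $\mathcal F$ beyond the existence of an accurate halving algorithm.

**Theorem 1 (Cancellation of halving errors).** *Suppose some halving algorithm is $(D,h)$-accurate for $\mathcal F$, and fix $N$ input points. Let $S=TM$, where $T\in\mathbb R^{N\times k}$ and $M\in\mathbb R^{k\times k}$ are random, the columns $T_t$ sum to zero, and $\|M\|_{\rm op}\le1$. If, for some $b,\nu\ge1$,*

$$\mathbb E\sum_t\|T_t\|_{\mathcal F}^2\le\frac{D^2N}{b},\qquad \mathbb E[SS^\top]\preceq\nu^2I,\qquad\|S\|_{\rm op}\le\beta,$$

*then, for $g$ independent of $S$,*

$$\mathbb E\|Sg\|_{\mathcal F}\precsim D\log^2n\left(\frac{\nu\sqrt N}{b^{1/4}}+\beta\sqrt{\frac Nh}+\frac{\nu N}{h}\right).\tag{1}$$

**Remark 1 (The loss relative to Hilbert space is $b^{1/4}$).** For $k=N/b$ disjoint blocks of size $b$, the leading term of (1) is $\widetilde O(\nu D\sqrt k\,b^{1/4})$. The triangle inequality gives $Dk$, and the Hilbert space bound is $D\sqrt k$.

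## 4 WideCompress

Compress doubles its block size each time the number of points is halved. To offset the factor $b^{1/4}$, it suffices to quadruple the block size until it reaches $2m$.

> **Algorithm 1: WideCompress**
>
> For $N=n,\,n/2,\dots,2m$:
> 1. Partition the current $N$ points arbitrarily into blocks of size $b_N=\min(2m,\ 2m^4/N^2)$.
> 2. Call Halve on each block and keep one of its two halves, chosen by a fair coin.
>
> Return the remaining $m$ points.

### 4.1 Error and runtime guarantees for WideCompress

The following result is proved in App. C.

**Theorem 2 (Runtime and error of WideCompress).** *For any $\mathcal F$, if Halve is $(D,m^{3/2})$-accurate and $\nu$-variance-bounded, then WideCompress satisfies*

$$\mathbb E\|\mathbb P_{\rm in}-\mathbb P_{\rm out}\|_{\mathcal F}\precsim\frac{\nu D\log^3n}{m}.$$

*Its runtime is $O(m^{\tau+1/2})$ for $\tau>3/2$ and $O(m^2\log n)$ for $\tau\le3/2$.*

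**Remark 2 (A factor of 4 in error).** As in Compress++, oversampling removes the logarithms from the error. Take $2^{\mathfrak g}=\Theta(\nu\log^3n)$ large enough that the bound above is at most $D/\sqrt n$. Then apply Halve $\mathfrak g$ more times to the whole coreset. These calls add error at most $\sum_{i\ge1}D/(2^i\sqrt n)=D/\sqrt n$ and runtime $O(m^\tau)$.

The result has $\sqrt n$ points and expected error at most $2D/\sqrt n$, which is four times the guarantee for halving $2\sqrt n$ points. For constant $\nu$, the runtime is $\widetilde O(n+n^{\tau/2+1/4})$.

## 5 AnchorCompress

A general halving algorithm, in particular a deterministic one, need not be variance-bounded. Its signs may correlate with a few features of the data that the meta-procedure cannot see.

We remove this correlation by adding the same random *anchor* points to every call. Halve cannot distinguish anchors from other points. So if we reverse its signs on the anchors, the resulting vector is variance-bounded. We then combine the answers with coefficients that cancel exactly on the anchors. Reversing the anchor signs does not change such a combination, and it is therefore both accurate and variance-bounded.

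These combinations drive a random walk on the point weights, in the style of Bansal (2010) and Lovett and Meka (2015). Once few points retain weight, we finish with merge-reduce and the binary rounding of Lovász et al. (1986).

> **Algorithm 2: AnchorCompress**
>
> Set $\rho=m^{\tau/(2\tau+1)}$ and $w_x=1/n$ for each input point. The *weight classes* are the sets $\{x:u\le w_x<2u\}$ for $u=1,\frac12,\dots,n^{-2}$.
>
> **Stage 1.** While the largest class $\mathcal C$, with lower endpoint $u$, has $N>m^2/\rho$ points, perform the following round.
> 1. Set $b=\lceil m^4/N^2\rceil$, $k_0=\lfloor N/b\rfloor-1$, $\Delta=\lceil m/k_0\rceil$, and $k=\Delta k_0$.
> 2. Draw a uniformly random set of $b$ anchors from $\mathcal C$. Then, $\Delta$ times independently, draw $k_0$ uniformly random disjoint blocks of size $b$ from the rest of $\mathcal C$.
> 3. Call Halve on each block together with the anchors, in uniformly random order. Let the columns of $T\in\mathbb R^{N\times k}$ be the answers divided by $\sqrt\Delta$. Write $T=T_{\rm anc}+T_{\rm blk}$, where $T_{\rm anc}$ retains only the anchor rows.
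> 4. Let $P$ be the orthogonal projection onto $\ker T_{\rm anc}$. Set $G=PT_{\rm blk}^\top T_{\rm blk}P$, $M=(I-\frac{G}{4b})^\Delta P$, and $y=TMg$.
> 5. If $\|y\|_\infty\le4\sqrt{\log n}$, add $uy/(8\sqrt{\log n})$ to $w$.
>
> **Stage 2.** Round every weight down to a multiple of $n^{-2}$ and give the removed mass to one point. For $u=n^{-2},2n^{-2},\dots,\frac1{2m}$:
> 1. Split the points whose weight is an odd multiple of $u$ into blocks of size $2m$ and at most one smaller block.
> 2. Call Halve on each block and add $us$ to $w$ for each answer $s$.
>
> Return the points of nonzero weight.

### 5.1 Error and runtime guarantees for AnchorCompress

The next result, proved in App. D, applies to every halving algorithm and every metric.

**Theorem 3 (Runtime and error of AnchorCompress).** *For any $\mathcal F$, if Halve is $(D,2m)$-accurate, then AnchorCompress returns exactly $m$ of the input points, and their empirical distribution satisfies*

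$$\mathbb E\|\mathbb P_{\rm in}-\mathbb P_{\rm out}\|_{\mathcal F}\precsim\frac{D\log^6n}{m}.$$

*Its expected runtime is $O\big((m^2+m^{\tau+\frac12+\frac1{4\tau+2}})\log^4n\big)$. For $\tau\ge2$, this also bounds the expected arithmetic outside of Halve.*

**Remark 3 (A factor of 4 for any halving algorithm).** Take $2^{\mathfrak g}=\Theta(\log^6n)$ and finish as in Rem. 2. This gives $\sqrt n$ points with expected error at most $2D/\sqrt n$ in expected time

$$\widetilde O\Big(n+n^{\frac\tau2+\frac14+\frac1{8\tau+4}}\Big).$$

**Remark 4 (Accuracy on larger inputs).** If Halve is $(D,m^{3/2})$-accurate, we may instead set $\Delta=\lceil8b/k_0\rceil$ and $\rho=m^{(\tau+1)/(2\tau+3)}$. As App. D.4 shows, this replaces $\frac1{8\tau+4}$ by $\frac1{8\tau+12}$. The runtime for $\tau=2$ becomes $\widetilde O(n^{9/7})$.

## 6 Lower Bounds

Our last theorem, proved in App. E, allows randomization, adaptivity, calls of any size, and unlimited computation between calls.

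**Theorem 4 (Lower bound for all meta-procedures).** *Let $1\le Z\le n^{1/7}$. Suppose a meta-procedure returns $\sqrt n$ points with*

$$\mathbb E\|\mathbb P_{\rm in}-\mathbb P_{\rm out}\|_{\mathcal F}\le ZD/\sqrt n$$

*for every $\mathcal F$ and every halving algorithm that is $(D,n)$-accurate and $13$-variance-bounded. Then its worst-case expected runtime is*

$$\Omega\left(\frac{n^{\tau/2+1/4}}{Z^{\tau+1/2}\log^{\tau+7/2}n}\right).$$

On small inputs, the hard halving algorithm looks like a sequence of coin flips. Each answer is nevertheless accurate, because its error lies near a vertex of a hidden random polytope that defines the metric. Random combinations of many answers fall far outside this polytope.

**Remark 5 (The threshold for near-linear time).** By Thms. 2 and 4, variance-bounded halving can be accelerated to near-linear time for all IPMs exactly when $\tau\le3/2$. When $\tau=2$, every near-linear meta-procedure, including Compress++, inflates the error by $\widetilde\Omega(n^{1/10})$ for some IPM.

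**Remark 6 (Randomness is necessary).** Run a deterministic meta-procedure, answering each call with its first half. Let $R$ contain the output and all points that appear in calls of size greater than $q$. Take $\mathcal F=\{\mathbf 1_R/q\}$. The answers extend to a $(1,n)$-accurate halving algorithm, and the error is $(1-|R|/n)/q$.

Error $O(1/\sqrt n)$ therefore forces $|R|\ge n/2$ for some $q=\Theta(\sqrt n)$, which costs $\Omega(n^{\tau/2+1/2})$. No deterministic meta-procedure can improve on the merge-reduce exponent for arbitrary halving algorithms.

## 7 Discussion and Conclusions

We showed that halving errors cancel in every IPM, and that this gives a polynomial speed-up over merge-reduce for every halving algorithm with $\tau>1$. For variance-bounded algorithms that are accurate at all sizes, the optimal exponent is $\tau/2+1/4$ whenever $\tau\ge3/2$.

Two questions remain. First, we have not determined the exponent without a variance bound. For $\tau=2$ it lies in $[5/4,\,9/7]$, or in $[5/4,\,13/10]$ if accuracy is assumed only up to size $\widetilde O(\sqrt n)$. Second, Thm. 4 is an oracle lower bound, and it does not limit algorithms that exploit a known metric. Would the ability to evaluate the metric on small inputs restore near-linear time?

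# Appendix

## A Additional Definitions and Notation

We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros. The Hilbert–Schmidt and nuclear norms are $\|A\|_{\rm HS}$ and $\|A\|_*$. Besides standard Gaussian tail bounds, we use four known facts.

**(F1) Pisier's inequality** (Pisier, 1989, Ch. 2). Let $|\cdot|$ be a norm on a space of dimension at most $N$, and let $\varphi$ map $\mathbb R^k$ measurably into its unit ball. Then $A=\mathbb E[\varphi(g)g^\top]$ satisfies $\mathbb E|Ag|\precsim\log(N+1)$.

**(F2) Santaló's inequality.** A symmetric convex body $K\subset\mathbb R^j$ and its polar satisfy $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le(2\pi e/j)^j$.

**(F3) Singular values of products.** We have $\sigma_{2j-1}(AB)\le\sigma_j(A)\sigma_j(B)$ and $\|AB\|_*\le\sum_j\sigma_j(A)\sigma_j(B)$.

**(F4) The Gram–Schmidt walk** (Bansal et al., 2018). Given vectors $a_i$ with $\|a_i\|_2\le1$, there are random signs $\epsilon_i$ such that $\mathbb E\exp\langle u,\sum_i\epsilon_ia_i\rangle\le\exp(20\|u\|_2^2)$ for all $u$.

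## B Proof of Thm. 1: Cancellation of halving errors

We first show that every Gaussian vector that typically lies in the convex hull of $\mathcal F$ is approximately low-dimensional. We then show that all such vectors are close to one fixed subspace. Finally, Pisier's inequality reduces (1) to these vectors.

We may assume that $h$ is an integer. Center each $f\in\mathcal F$ by subtracting its mean over the $N$ points, and let $K\subset\mathbb R^N$ be the closed absolutely convex hull of the resulting vectors. Write $|\cdot|_K$ for the gauge of $K$, and set $\|y\|\triangleq\max_{u\in K}\langle u,y\rangle$. For zero-sum $y$, we have $\|y\|=\|y\|_{\mathcal F}$.

Accuracy on pairs gives $K\subset[-D,D]^N$. Hence every set of at most $h$ points, of either parity, has a signing $s$ with $\|s\|\le2D$.

Call a matrix $A$ with $N$ rows *admissible* if $\mathbb E|Ag|_K\le1$.

### B.1 Singular values of admissible matrices

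**Lemma 1 (Spectral decay).** *If $A$ is admissible and $1\le j\le h$, then*

$$\sum_{i\ge j}\sigma_i(A)^2\precsim\frac{ND^2}{j^2}\qquad\text{and}\qquad\sigma_j(A)\precsim\frac{D\sqrt N}{j^{3/2}}.$$

*Proof.* We may assume that $A$ has rank at least $j$. Greedily select a set $J$ of $j$ rows, each farthest from the span of those already selected. Let $\delta>0$ be the last of these distances. Every row is within $\delta$ of a common $(j-1)$-dimensional space, so $\sum_{i\ge j}\sigma_i(A)^2\le N\delta^2$. The distances are non-increasing, so $\det(A_JA_J^\top)\ge\delta^{2j}$.

Let $K_J$ be the coordinate projection of $K$ onto $\mathbb R^J$. Take a dyadic $y\in[0,1]^J$ and remove its binary digits from last to first. At digit $2^{-i}$, round the affected coordinates up or down according to a signing of norm at most $2D$. We reach an integer point $z$ with

$$\|y-z\|\le\sum_{i\ge1}2^{-i}\cdot2D=2D.$$

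By continuity, the integer translates of $2DK_J^\circ$ cover $\mathbb R^J$. Thus $\operatorname{vol}(2DK_J^\circ)\ge1$, and (F2) gives $\operatorname{vol}(K_J)\le(4\pi eD/j)^j$.

By Markov's inequality, $A_Jg\in2K_J$ with probability at least $\frac12$. Its density is at most $(\sqrt{2\pi}\,\delta)^{-j}$, so

$$\frac12\le\Big(\frac{8\pi eD}{\sqrt{2\pi}\,j\delta}\Big)^j .$$

Hence $\delta\precsim D/j$, proving the first bound. The second follows from the first at index $\lceil j/2\rceil$. ∎

### B.2 A subspace shared by all admissible matrices

**Lemma 2 (Common subspace).** *For each integer $1\le d\le h$, there is an orthogonal projection $\Pi$ of rank $O(d)$, depending only on $K$, $D$, and $d$, such that every admissible $A$ satisfies*

$$\sigma_j\big((I-\Pi)A\big)\precsim\frac Dj\sqrt{\frac Nd}\qquad\text{for }1\le j\le h.$$

*Proof.* For $j>d$, Lem. 1 gives the bound for any $\Pi$. We therefore consider $j\le d$.

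Set $\lambda=ND^2/d^3$. The matrices $AA^\top$ with $A$ admissible form a compact set. Choose an admissible $A_*$ that maximizes $\det W$ for $W=\lambda I+A_*A_*^\top$. By Lem. 1, for a constant $C_1\ge1$,

$$\sum_i\frac{\sigma_i(A_*)^2}{\lambda+\sigma_i(A_*)^2}\le d+\frac1\lambda\sum_{i>d}\sigma_i(A_*)^2\le C_1d.\tag{2}$$

Let $\Pi$ project onto the eigenvectors of $A_*A_*^\top$ with eigenvalue greater than $\lambda$. Then $\operatorname{rank}\Pi\le2C_1d$ and $\|(I-\Pi)W^{1/2}\|_{\rm op}\le\sqrt{2\lambda}$.

Put $\theta=j/(12C_1d)$ and $W_\theta=\lambda I+(1-\theta)^2A_*A_*^\top\preceq W$. The concatenated matrix $[(1-\theta)A_*,\ \theta A]$ is admissible by the triangle inequality. Maximality gives $\det(W_\theta+\theta^2AA^\top)\le\det W$. Therefore, using (2),

$$\log\det\big(I+\theta^2A^\top W^{-1}A\big)\le\log\frac{\det W}{\det W_\theta}\le\sum_i\frac{2\theta\,\sigma_i(A_*)^2}{\lambda+\sigma_i(A_*)^2/4}\le8\theta C_1d=\frac{2j}3.$$

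Since $\frac23<\log2$, we must have $\sigma_j(W^{-1/2}A)\le1/\theta$. Thus $\sigma_j((I-\Pi)A)\le\sqrt{2\lambda}/\theta$, which is the claimed bound. ∎

### B.3 Putting the pieces together

Condition on $(T,M)$, and let $\varphi(g)\in K$ attain $\|Sg\|$. Then $\mathbb E_g\|Sg\|=\operatorname{tr}(S^\top\mathbb E_g[\varphi(g)g^\top])$. By (F1), there is an admissible $A$, depending on $S$, with

$$\mathbb E_g\|Sg\|\precsim\log n\cdot\operatorname{tr}H,\qquad H\triangleq S^\top A.\tag{3}$$

For any vector $\psi$, we have $\|A^\top\psi\|_2=\sqrt{\pi/2}\,\mathbb E|\langle\psi,Ag\rangle|\le2\|\psi\|$. Hence

$$\|H\|_{\rm HS}\le\|T^\top A\|_{\rm HS}\le2\Big(\sum_t\|T_t\|^2\Big)^{1/2}.\tag{4}$$

Let $2^p$ be the largest power of two not exceeding $\min(h,N)$. For $0\le i\le p$, let $\Pi_i$ project onto the sum of the subspaces of Lem. 2 for $d=1,2,\dots,2^i$. Set $\Pi_{-1}=0$, and replace $\Pi_p$ by $I$ if $h>N$. These projections are nested and deterministic, with $\operatorname{rank}\Pi_i\precsim2^i$. Consequently $Y_i\triangleq2^{-i/2}\|\Pi_iS\|_{\rm HS}$ satisfies $\mathbb EY_i\precsim\nu$. Decompose

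$$H=\sum_{i=0}^pH_i+H_\infty,\qquad H_i=S^\top\Pi_i\,(I-\Pi_{i-1})A,\qquad H_\infty=S^\top(I-\Pi_p)A.$$

We have $\sigma_j(S^\top\Pi_i)\le Y_i\sqrt{2^i/j}$, and this singular value vanishes unless $j\precsim h$. For such $j$, Lem. 2 (or Lem. 1 when $i=0$) at index $\min(j,h)$ gives $\sigma_j((I-\Pi_{i-1})A)\precsim D\sqrt{N/2^i}/j$. By (F3),

$$\sigma_{2j-1}(H_i)\precsim Y_iD\sqrt N\,j^{-3/2}\qquad\text{for all }j\ge1.$$

Put $j_0=\lceil\sqrt b\,\rceil$. Each $H_i$ is then a matrix of rank at most $2j_0$ plus a matrix of nuclear norm $O(Y_iD\sqrt{N/j_0})$.

For $H_\infty$, apply (F3), using Lem. 2 for $j\le h$ and Cauchy–Schwarz with Lem. 1 for $j>h$. This gives

$$\|H_\infty\|_*\precsim\beta D\sqrt{N/h}\,\log n+\|S\|_{\rm HS}\,D\sqrt N/h.$$

We have written $H=R+E$ with $\operatorname{rank}R\le2j_0(p+1)$ and with $\|E\|_*$ bounded by the sum of the nuclear norms above. If $Q$ projects onto the range of $R$, then

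$$\operatorname{tr}H=\operatorname{tr}(QH)+\operatorname{tr}\big((I-Q)E\big)\le\sqrt{2j_0(p+1)}\,\|H\|_{\rm HS}+\|E\|_*.$$

Take expectations, using (4) and $\mathbb E\|S\|_{\rm HS}\le\nu\sqrt N$, to obtain

$$\mathbb E\operatorname{tr}H\precsim D\log n\Big(\sqrt{j_0N/b}+\nu\sqrt{N/j_0}+\beta\sqrt{N/h}+\nu N/h\Big).$$

Together with (3), this proves (1). ∎

## C Proof of Thm. 2: Runtime and error of WideCompress

Condition on the current $N$ points, and let the columns of $S$ be the answers on the $N/b_N$ blocks. The empirical distribution changes by $S\epsilon/N$, where $\epsilon$ is the vector of fair coins. If $b_N=2m$, the triangle inequality bounds the expected error of this step by $D/(2m)$.

Otherwise, $N>m^{3/2}$ and $b_N=2m^4/N^2<2m$. The blocks are disjoint, so $\mathbb E[SS^\top]\preceq\nu^2I$ and $\|S\|_{\rm op}=\sqrt{b_N}$. Jensen's inequality gives $\mathbb E\|S\epsilon\|_{\mathcal F}\le\sqrt{\pi/2}\,\mathbb E\|Sg\|_{\mathcal F}$. By Thm. 1 with $M=I$ and $h=m^{3/2}$,

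$$\frac{\mathbb E\|S\epsilon\|_{\mathcal F}}N\precsim D\log^2n\Big(\frac{\nu}{\sqrt N\,b_N^{1/4}}+\sqrt{\frac{b_N}{Nm^{3/2}}}+\frac\nu{m^{3/2}}\Big)\precsim\frac{\nu D\log^2n}m.$$

Summing over the $O(\log n)$ steps proves the error bound.

The step with $N$ points costs $Nb_N^{\tau-1}$. The steps with $N\le m^{3/2}$ cost $O(m^{\tau+1/2})$ in total. Each other step costs $O(m^2(m^2/N)^{2\tau-3})$, where $m^2/N$ ranges over powers of two in $[1,\sqrt m)$. Summing gives the stated runtime. ∎

## D Proof of Thm. 3: Runtime and error of AnchorCompress

Since $\rho=o(\sqrt m)$, every round has $N\ge m^{3/2}$, $b\le2\rho^2\le m/8$, and $k\ge m\ge8b$. If $\Delta>1$, then also $k\le2m$. Each $y$ sums to zero, and a round changes each weight by at most half its value. So $w$ remains a probability vector.

### D.1 Error of one round

Condition on the state before the round, and put $S=TM$. Because $T_{\rm anc}M=0$,

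$$S=TM=T_{\rm blk}M=T'M,\qquad\text{where }T'\triangleq T_{\rm blk}-T_{\rm anc}.\tag{5}$$

We use one of these three forms for each hypothesis of Thm. 1.

*Accuracy.* We have $\mathbb E\sum_t\|T_t\|_{\mathcal F}^2\le kD^2/\Delta\le D^2N/b$.

*Operator norm.* The nonzero entries of $T_{\rm blk}$ have magnitude $\Delta^{-1/2}$. There are $b$ in each column and at most $\Delta$ in each row. Hence $\|T_{\rm blk}\|_{\rm op}^2\le b$ and $\|M\|_{\rm op}\le1$. An eigenvalue $\lambda$ of $G$ corresponds to the eigenvalue

$$\lambda\Big(1-\frac\lambda{4b}\Big)^{2\Delta}\le\lambda e^{-\lambda\Delta/(2b)}\le\frac b\Delta\tag{6}$$

of $S^\top S$. Therefore $\|S\|_{\rm op}^2\le b/\Delta=bk_0/k\le N/m$.

*Variance.* Consider a single call. Its input $x_1,\dots,x_{2b}$ is a uniformly random sequence of distinct points of $\mathcal C$. Let $\eta_i=-1$ if $x_i$ is an anchor and $\eta_i=1$ otherwise. Then $\eta$ is a uniform zero-sum sign vector that is independent of the input sequence, and hence of the answer $s$. Since $\mathbb E[\eta\eta^\top]\preceq2I$, every $v\in\mathbb R^N$ satisfies

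$$\mathbb E\Big(\sum_i\eta_is_iv_{x_i}\Big)^2\le2\,\mathbb E\sum_iv_{x_i}^2=\frac{4b}N\|v\|_2^2.$$

Summing over calls gives $\mathbb E[SS^\top]\preceq\mathbb E[T'T'^\top]\preceq4I$. This step needs no independence between calls.

Thm. 1 with $h=2m$ and $b\ge m^4/N^2$ now gives $\mathbb E\|y\|_{\mathcal F}\precsim DN\log^2n/m$. Since $uN\le1$, the round adds expected error $O(D\log^2n/m)$.

### D.2 Number of rounds

We first show that $y$ is usually large. Write $T_{\rm blk}^\top T_{\rm blk}=\frac b\Delta I+E$, where $E$ has zero diagonal. If $\Delta=1$, then $E=0$.

Otherwise, $\Delta|E_{tt'}|$ is at most the overlap of blocks $t$ and $t'$. This overlap is zero for blocks from the same draw. For different draws, it is hypergeometric with mean $\mu\le2b^2/N$ and second moment at most $\mu+\mu^2$. The expected number of eigenvalues of $T_{\rm blk}^\top T_{\rm blk}$ outside $[\frac b{2\Delta},\frac{3b}{2\Delta}]$ is therefore at most

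$$\frac{4\Delta^2}{b^2}\,\mathbb E\|E\|_{\rm HS}^2\le k\Big(\frac{8k}N+\frac{16kb^2}{N^2}\Big)\precsim k\Big(\frac\rho m+\frac{\rho^6}{m^3}\Big)=o(k).$$

With probability at least $\frac12$, there are at most $k/8$ such eigenvalues. The range of $P$ has codimension at most $b\le k/8$. By interlacing, $G$ then has at least $3k/4$ eigenvalues in that interval. By the left side of (6), each contributes at least $b/(8\Delta)$ to $\|S\|_{\rm HS}^2$. As $kb/\Delta\ge N/2$, we conclude that $\mathbb E\|y\|_2^2=\Omega(N)$.

Given the answers, each $y_x$ is centered Gaussian with variance at most $1$. The update is thus rejected with probability $O(n^{-7})$, and

$$\mathbb E\big[\|y\|_2^2\,\mathbf 1(\text{update accepted})\big]=\Omega(N).\tag{7}$$

Now consider the potential

$$\Psi=\sum_{x:\,w_x\ge n^{-2}}\log(4n^2w_x).$$

A round multiplies $w_x$ by $1+\alpha_x$, where $\alpha_x$ is symmetric and $|\alpha_x|\le\frac12$. On acceptance, $|\alpha_x|\ge|y_x|/(16\sqrt{\log n})$. Any term that leaves the sum is positive when it leaves. Since $\log(1+\alpha)\le\alpha-\alpha^2/4$ for $|\alpha|\le\frac12$, (7) shows that $\Psi$ decreases by $\Omega(N/\log n)$ in expectation.

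There are $O(\log n)$ classes and $\mathcal C$ is the largest, so $\Psi\precsim N\log^2n$. Each round therefore multiplies $\Psi$ by $1-\Omega(\log^{-3}n)$ in conditional expectation. Initially $\Psi=n\log(4n)$, and $\Psi\ge1$ whenever a round begins. The expected number of rounds is $O(\log^4n)$. Summing the conditional bounds of App. D.1, Stage 1 has expected error $O(D\log^6n/m)$.

### D.3 Stage 2

A class is modified only if $u<\rho/m^2$. So after Stage 1, every weight is at most $\max(1/n,\,3\rho/m^2)\le1/(2m)$. The initial rounding moves mass at most $1/n$ and adds error at most $D/n$. It leaves $O(m^2\log n/\rho)$ nonzero weights, each at most $1/m$.

At step $u$, all weights are multiples of $u$. The number $N_u$ of odd multiples is even because $1/u$ is even, and $uN_u\le1$. After the step, all weights are multiples of $2u$ in $[0,1/m]$, and no zero weight has changed. The step adds expected error at most

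$$uD\Big(\frac{N_u}{2m}+1\Big)\le\frac Dm.$$

After $O(\log n)$ steps, exactly $m$ weights equal $1/m$ and the others are zero. This proves the error bound.

### D.4 Runtime

Since $k\le N/b+2m$ and $\rho\ge m^{1/3}$, a round costs

$$k(2b)^\tau\precsim Nb^{\tau-1}+mb^\tau\precsim m^2+m^2\rho^{2\tau-3}+m\rho^{2\tau}\precsim m^2+m\rho^{2\tau}.$$

Stage 2 costs $O(m^{\tau+1}\log^2n/\rho)$. Our choice of $\rho$ gives $m\rho^{2\tau}=m^{\tau+1}/\rho=m^{\tau+\frac12+\frac1{4\tau+2}}$, which proves the runtime bound.

An orthonormal basis for the row space of $T_{\rm anc}$ takes $O(kb^2)$ operations. Each of the $\Delta\precsim b$ multiplications by $G$ then takes $O(kb)$. The arithmetic per round is $O(n+kb^2)$, as required for $\tau\ge2$. ∎

For Rem. 4, we still have $\rho=o(\sqrt m)$, $k\ge8b$, and $k\le2m$ when $\Delta>1$. Thus Apps. D.2 and D.3 are unchanged. In App. D.1, take $\beta^2=b$ and $h=m^{3/2}$, so that again $\beta\sqrt{N/h}\le N/m$.

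A round now costs $O(Nb^{\tau-1}+b^{\tau+1})=O(m^2+\rho^{2\tau+2})$, because $\rho\ge m^{2/5}$. Finally, $\rho^{2\tau+2}=m^{\tau+1}/\rho=m^{\tau+\frac12+\frac1{4\tau+6}}$.

## E Proof of Thm. 4: Lower bound for all meta-procedures

We build a random norm from a random polytope, in the spirit of Gluskin (1981). A likelihood encoder, as in the soft-covering arguments of Cuff (2013), lets Halve aim at the vertices of the polytope without revealing them.

Let $L=C_\tau\log n$ for a sufficiently large constant $C_\tau$. Let $r$ be the largest integer with $r^2\le\sqrt n/(48ZL)$, and set

$$q=r^2,\qquad\varepsilon=\frac1{8q},\qquad D=3L,\qquad N_0=\Big\lfloor\frac{c_0r^3}{L^3}\Big\rfloor,$$

where $c_0>0$ is a small constant. Since $Z\le n^{1/7}$, we have $r=n^{\Omega(1)}$ and $q\le\sqrt n\le N_0\le n/8$.

Call an input *large* if it has more than $q$ points. Truncate the meta-procedure, with an arbitrary output, before its runtime would exceed $N_0q^{\tau-1}$. It then makes at most $n^\tau$ calls, and at most $N_0$ points appear in large calls. Below, "with high probability" means with probability $1-o(1)$.

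### E.1 The metric

The input points are the labels $1,\dots,n$. Draw $\mu,\xi_1,\dots,\xi_n$ independently from $\mathcal N(0,I_q/q)$, and let $\Phi$ have columns $\phi_x=\mu+\xi_x$. Let $U\in\mathbb R^{r\times q}$ have independent standard Gaussian entries.

A *level* is a power of two $\lambda\in[1,rL]$. A *codebook* contains, for each level $\lambda$, a list of

$$M_\lambda=\big\lceil\exp(L^3r^2/\lambda^2+L)\big\rceil$$

independent codewords from $\mathbb Q=\mathcal N(0,(1+1/r)I_r)$. Draw $\lceil e^L\rceil$ independent codebooks. With $B_2^r$ the Euclidean unit ball, define

$$\mathcal K=rB_2^r+\operatorname{absconv}\{\lambda z:z\text{ is a codeword of level }\lambda\},\qquad\mathcal F=\{x\mapsto\langle v,U\phi_x\rangle:v\in\mathcal K^\circ\}.$$

Thus $\|w\|_{\mathcal F}$ is the gauge of $U\Phi w$ with respect to $\mathcal K$.

Let $\mathcal G$ be the event that every $\|\xi_x\|_2\le2$ and that every matrix formed from $q$ of the $\xi_x$ has operator norm at most $\sqrt L$. By Gaussian concentration and a union bound over $n^q$ subsets, $\mathcal G$ holds with high probability. So do the bounds

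$$\|U\|_{\rm op}\le3r\qquad\text{and}\qquad\max_x\|U\xi_x\|_2\le4\sqrt r.\tag{8}$$

### E.2 The halving algorithm

**Base law.** Given an input $B$, pair consecutive points and give opposite signs within each pair. Let $d_i$ be the difference of the two vectors $\phi_x$ in pair $i$.

- If $B$ is not large, choose the pair signs independently and uniformly.
- If $B$ is large, choose them by applying (F4) to the vectors $(d_i/\max_j\|d_j\|_2,\ e_i)/\sqrt2$, where $e_i$ is the $i$-th standard basis vector.

Let $\pi$ be the resulting law of $s$, and write $y=\Phi s$ and $\hat y=y/\|y\|_2$. The law $\pi$ depends on $\Phi$ only when $B$ is large, and then only through $(\phi_x)_{x\in B}$. On $\mathcal G$,

$$\mathbb E_\pi[ss^\top]\preceq160I\qquad\text{and}\qquad\mathbb E_\pi e^{\langle v,y\rangle}\le e^{L\|v\|_2^2}\ \text{ for all }v.\tag{9}$$

Averaging the second bound over a Gaussian $v$ gives $\mathbb E_\pi e^{\|y\|_2^2/(8L)}\le2^{q/2}$. Hence $\|y\|_2\le rL/2$ except with probability $e^{-q/2}$.

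Say that $s$ has level $\lambda$ if $\lambda/2<\|y\|_2\le\lambda$. Let $p_\lambda$ be the probability of this event, and let $\pi_\lambda$ be the corresponding conditional law. Let $\mathbb P_\lambda$ be the law of $U\hat y+\zeta$ for independent $s\sim\pi_\lambda$ and $\zeta\sim\mathcal N(0,I_r/r)$. Set $R_\lambda=d\mathbb P_\lambda/d\mathbb Q$.

**Coded call.** Given a codebook, draw $s\sim\pi$ and return it if it has no level. If it has level $\lambda$, select a level-$\lambda$ codeword $z$ with probability proportional to $R_\lambda(z)$. Then return a new $s$, drawn from $\pi_\lambda$ conditionally on $U\hat y+\zeta=z$.

**Ideal call.** Draw $s\sim\pi$ and return it. Also draw a fresh codebook. If $s$ has level $\lambda$, select a uniformly random level-$\lambda$ codeword and overwrite it with $z=U\hat y+\zeta$.

A call *succeeds* if $\|y\|_2\le\frac12$, or if it selects a codeword with $\|z-U\hat y\|_2\le2$. Under (8), success implies $\|s\|_{\mathcal F}\le2L$.

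Given $(\Phi,U)$, define $\operatorname{err}(B)$ as the sum of two terms. The first is the probability that an ideal call fails. The second is the total variation distance between an ideal call and a coded call with a fresh codebook, viewed as joint laws of the codebook, the selected index, and the answer.

**Lemma 3 (Coded calls are nearly ideal).** *On $\mathcal G$, every fixed $B$ satisfies $\mathbb E_U\operatorname{err}(B)\le e^{-L/3}$.*

*Proof.* An ideal call fails with probability $e^{-\Omega(r)}$.

Fix a level. Relative to $\mathbb Q^{M_\lambda}$ and counting measure, the codewords and the selected index $J$ have density $R_\lambda(z_J)/\sum_iR_\lambda(z_i)$ in a coded call. In an ideal call, their density is $R_\lambda(z_J)/M_\lambda$. Given these variables, the answer has the same law in both. The total variation distance is therefore

$$\frac12\,\mathbb E\Big|\frac1{M_\lambda}\sum_iR_\lambda(z_i)-1\Big|\le\frac12\sqrt{\mathbb E_{\mathbb Q}[R_\lambda^2]/M_\lambda}.$$

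Let $y,y'$ come from independent draws of $\pi_\lambda$. Over the randomness of $U$ and independent noises $\zeta,\zeta'$, the vectors $U\hat y+\zeta$ and $U\hat y'+\zeta'$ have marginals $\mathbb Q$ and coordinatewise correlation $\theta=\langle\hat y,\hat y'\rangle/(1+1/r)$. Evaluate their joint density on the diagonal, divide by the density of $\mathbb Q$, and integrate. Each coordinate contributes $(1-\theta)^{-1}$, so

$$\mathbb E_U\mathbb E_{\mathbb Q}[R_\lambda^2]=\mathbb E(1-\theta)^{-r}.$$

By convexity, $-\log(1-\theta)\le|\langle\hat y,\hat y'\rangle|\log(1+r)\le\frac L\lambda|\langle y,\hat y'\rangle|$. Condition on $y'$, and use $\pi_\lambda\le\pi/p_\lambda$ with (9), to get

$$\mathbb E(1-\theta)^{-r}\le\frac2{p_\lambda}\exp(L^3r^2/\lambda^2).$$

The mean total variation distance is thus at most $\sum_\lambda\sqrt{p_\lambda}\,e^{-L/2}\le Le^{-L/2}$. ∎

**Definition of Halve.** If $\operatorname{err}(B)\le n^{-3}$, make a coded call with a uniformly random one of the codebooks. Otherwise, choose the pair signs by (F4) as above, with $Ud_i$ in place of $d_i$.

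We check that Halve is valid with high probability, working on $\mathcal G$ and (8). In the second case, (F4) gives $\mathbb E[ss^\top]\preceq160I$ and $\mathbb E\|Uy\|_2^2=O(r^2)$. Hence $\mathbb E\|s\|_{\mathcal F}^2=O(1)$.

For the first case, condition on $(\Phi,U)$. The failure probability and each entry of $\mathbb E[ss^\top]$ are averages of bounded independent variables, one for each codebook. Apply Hoeffding's inequality and a union bound over the at most $(n+1)!$ inputs. With high probability, all these averages are within $n^{-3}$ of their means.

It follows that $\mathbb E[ss^\top]\preceq161I$ and that failure has probability at most $2n^{-3}$. Since $\|s\|_{\mathcal F}\le4n$ always, we obtain $\mathbb E\|s\|_{\mathcal F}^2\le D^2$. So, with high probability, Halve is $(D,n)$-accurate and $13$-variance-bounded.

### E.3 Reduction to ideal calls

In the *ideal process*, every call is ideal, and the remaining codebooks are drawn independently. Here $U$ is independent of $\Phi$ and of all queries and answers, so Lem. 3 applies to each adaptively chosen input.

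Couple the real and ideal processes call by call, revealing a codebook only when it is first chosen. On $\mathcal G$, the coupling can fail in three ways: a codebook is chosen twice, an input has $\operatorname{err}(B)>n^{-3}$, or a coded call differs from its ideal counterpart. The total probability is at most

$$n^{2\tau}e^{-L}+n^\tau(n^3+1)e^{-L/3}=o(1).$$

It therefore suffices to show that the error exceeds $\varepsilon$ with high probability in the ideal process.

### E.4 Error in the ideal process

Let $s^t$ be the answers, and let $w=\mathbb P_{\rm in}-\mathbb P_{\rm out}\in\mathbb R^n$. With high probability, every call has $\|\Phi s^t\|_2\le rL$ and $\|\zeta\|_2\le2$. Define

$$\mathcal W=\Big\{w-\sum_tc_ts^t:\|c\|_1\le2\varepsilon\Big\},\qquad\mathcal Y=\Phi\mathcal W.$$

The polytope $\mathcal Y$ has at most $2n^\tau$ vertices and diameter at most $4\varepsilon rL$.

**Step 1: $\mathcal Y$ is far from the origin.** Let $\mathcal R$ contain the output and all points in large calls, padded with the smallest other labels to size $2N_0$. Write $v(\mathcal R^c)=\sum_{x\notin\mathcal R}v_x$. We have $w(\mathcal R^c)\ge\frac34$. Also, $s^t(\mathcal R^c)$ is zero for large calls and at most $q$ in magnitude for other calls. Therefore

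$$v(\mathcal R^c)\ge\tfrac34-2\varepsilon q=\tfrac12\qquad\text{for all }v\in\mathcal W.\tag{10}$$

Condition on the queries, answers, and output, and on $(\phi_x)_{x\in\mathcal R}$. The likelihood of the answers depends on $\Phi$ only through these columns. By Gaussian conjugacy,

$$\mu=\hat\mu+\sigma\gamma,\qquad\sigma=\big(q(2N_0+1)\big)^{-1/2},$$

where $\hat\mu$ is fixed and $\gamma\sim\mathcal N(0,I_q)$ is independent of $(\xi_x)_{x\notin\mathcal R}$. Let $\widetilde\Phi$ agree with $\Phi$ on $\mathcal R$ and have columns $\hat\mu+\xi_x$ elsewhere. Then $\widetilde\Phi$ is independent of $\gamma$, and

$$\Phi v=\sigma\,v(\mathcal R^c)\,\gamma+\widetilde\Phi v.$$

Let $\gamma'$ be the component of $\gamma$ orthogonal to $\widetilde\Phi w$. With high probability, $r/2\le\|\gamma'\|_2\le\|\gamma\|_2\le2r$ and, for every $t$,

$$|\langle\gamma',\widetilde\Phi s^t\rangle|\le\sqrt L\,\|\widetilde\Phi s^t\|_2\le\sqrt L\,(rL+2\sigma qr)\le2rL^{3/2}.$$

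The last inequality uses $N_0\ge q$. By (10), every $v\in\mathcal W$ satisfies

$$\langle\gamma',\Phi v\rangle\ge\sigma r^2/8-4\varepsilon rL^{3/2}=\Omega(r/\sqrt{N_0}).$$

Hence the distance $\delta$ from the origin to $\mathcal Y$ is $\Omega(N_0^{-1/2})$.

**Step 2: $U$ preserves this separation.** Let $y_*$ be the point of $\mathcal Y$ nearest the origin, and set $a=Uy_*/\delta$. As $U$ is independent of $\mathcal Y$, the vector $a$ is standard Gaussian. With high probability, $\|a\|_2\ge\sqrt r/2$.

Each $y\in\mathcal Y$ has component at least $\delta$ in the direction of $y_*$. Its orthogonal component has norm at most $4\varepsilon rL$, and the image of that component under $U$ is independent of $a$. A union bound over the vertices gives, with high probability,

$$\min_{y\in\mathcal Y}\langle a,Uy\rangle\ge\delta\|a\|_2^2-4\varepsilon rL^{3/2}\|a\|_2.\tag{11}$$

The codewords that were not overwritten are independent of $a$. With high probability, all of them satisfy

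$$\lambda|\langle a,z\rangle|\precsim\lambda\|a\|_2\sqrt{L^3r^2/\lambda^2+L}\precsim rL^{3/2}\|a\|_2.\tag{12}$$

**Step 3: Conclusion.** Suppose that $\|w\|_{\mathcal F}\le\varepsilon$, so that $U\Phi w\in\varepsilon\mathcal K$. Each overwritten codeword satisfies

$$\lambda z=\frac{\lambda}{\|\Phi s^t\|_2}\,U\Phi s^t+\lambda\zeta,\qquad\frac\lambda{\|\Phi s^t\|_2}<2,\qquad\|\lambda\zeta\|_2\le2rL.$$

Expand $U\Phi w$ according to the definition of $\mathcal K$, and subtract the resulting multiples of $U\Phi s^t$. We obtain some $y\in\mathcal Y$ with

$$Uy\in3\varepsilon rL\,B_2^r+\varepsilon\operatorname{absconv}\{\lambda z:z\text{ not overwritten}\}.$$

By (11) and (12), $\delta\|a\|_2\precsim\varepsilon rL^{3/2}$. This implies $N_0\ge c_1r^3/L^3$ for a constant $c_1>0$ that does not depend on $c_0$. Choosing $c_0<c_1$ gives a contradiction.

The truncated meta-procedure thus has error greater than $\varepsilon$ with high probability. By averaging, this happens with probability at least $0.9$ for some fixed valid pair $(\mathcal F,\text{Halve})$.

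Suppose the original meta-procedure had expected runtime at most $N_0q^{\tau-1}/10$ on this pair. Then truncation would occur with probability at most $0.1$, and its expected error would be at least

$$0.8\,\varepsilon>\frac1{16q}\ge\frac{ZD}{\sqrt n}.$$

This contradicts the hypothesis. Its expected runtime is therefore

$$\Omega(N_0q^{\tau-1})=\Omega\Big(\frac{q^{\tau+1/2}}{L^3}\Big)=\Omega\Big(\frac{n^{\tau/2+1/4}}{Z^{\tau+1/2}\log^{\tau+7/2}n}\Big).\qquad∎$$
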